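\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Convergence of Probabilistic Synchronous Parallel\\ from the Mean Lag Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Workers that run Stochastic Gradient Descent (SGD) together need a rule for when to wait for one another. In Probabilistic Synchronous Parallel (PSP), each worker decides by inspecting a random sample of its peers. Wang, Catterall and Mortier, who introduced PSP, bound the upper tail of its regret using Bernstein's inequality and long calculations of the first two moments of the lag.

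We give a one-page, self-contained proof that uses neither Bernstein's inequality nor the second moment. Its probabilistic part consists of the inequality $4^y\le 1+3y$ on $[0,1]$ and Markov's inequality. The conclusion is stronger, since the variance term in the original exponent can be set to zero. The printed theorem has a wrong sign and a missing factor of the Lipschitz constant; we correct both and show why the corrections are needed.
\end{abstract}

\section{Introduction}

A barrier control method determines how far the workers of a distributed learning system may drift apart. Bulk Synchronous Parallel (BSP)~\cite{valiant} allows no drift, Stale Synchronous Parallel (SSP)~\cite{ho} allows a fixed amount, and Asynchronous Parallel (ASP) sets no limit. Probabilistic Synchronous Parallel (PSP)~\cite{psp} applies the BSP or SSP test to a random sample of the workers, so that no node has to know the state of the whole system.

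The main theorem of Wang, Catterall and Mortier~\cite[Theorem~3]{psp} concerns the average regret of $T$ steps of SGD under PSP. It says that the regret exceeds $O(T^{-1/2})+q+\delta$ with probability at most
\[
\exp\left(-\frac{T\delta^2}{c+b\delta/3}\right),
\]
where $q$, $c$ and $b$ are the mean, the second moment and an upper bound of the rescaled lag. Much of their proof is spent on $c$. Is that work necessary?

We show that it is not. The extra regret caused by a stale view is at most $7/16$ of the rescaled lag, and this margin is enough to reach the stated exponent from the mean alone. The paper contributes the following.

\begin{itemize}
\item We prove the theorem, with its two slips corrected, from elementary inequalities only. The result holds for every $c\ge0$, and no constant is worse than in the corrected original.
\item We drop the assumption that the lags are independent of the updates and of the workers' views.
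\item When the lag bounds the age of the misplaced updates, the same argument replaces the constant offset $q$ by $O(T^{-1/2})$.
\end{itemize}

\section{Background}

Table~\ref{tab} compares the ingredients of the two proofs.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{Wang et al.~\cite{psp}} & \textbf{This paper}\\
\hline
Regret in terms of lags & ASP analysis, three lemmas & Telescoping, pairing of updates\\
\hline
Concentration & Bernstein's inequality & $4^y\le1+3y$, Markov's inequality\\
\hline
Mean lag & Partial arithmetico-geometric sums & $\sum_k ka^k=a/(1-a)^2$\\
\hline
Second moment & Squared arithmetico-geometric sums & Not needed\\
\hline
\end{tabular}
\caption{What each proof of the PSP tail bound uses.}
\label{tab}
\end{table}

\paragraph{Regret with stale views.}
Ho et al.~\cite{ho} analysed SSP by comparing each worker's view with a reference sequence. Mania et al.~\cite{mania} developed this kind of comparison into the perturbed iterate method. The telescoping sum behind the regret bound is due to Zinkevich~\cite{zinkevich}. The first step of our proof is this standard argument, written out in full.

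\paragraph{Tail bounds.}
Dai et al.~\cite{dai} gave a Bernstein-type bound for SSP in terms of the mean and the variance of the staleness, and~\cite{psp} follows the same plan for PSP. These are the closest proofs we know. (A later journal article~\cite{zhao} also announces a convergence analysis of PSP; we have seen only its abstract.) Bernstein's inequality is quoted in~\cite{psp} without the usual factor $2$ in the denominator of the exponent. Our proof nevertheless reaches the exponent as printed.

\paragraph{Bounds without a variance.}
Bounding an exponential by its chord goes back to Hoeffding~\cite{hoeffding}, and giving up a constant factor in the mean to avoid the variance is familiar from multiplicative Chernoff bounds. What we add is the observation that the PSP theorem already contains the spare factor, so that nothing has to be given up.

\section{System Model}
\label{sec:model}

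\subsection{Updates and Views}

The updates of $P$ workers are numbered $t=1,\dots,T$, with $P$ consecutive indices to each clock step. The functions $f_t:\mathbb{R}^d\to\mathbb{R}$ are convex and $L$-Lipschitz in the Euclidean norm, and $\x^\star$ minimises $\sum_t f_t$. Update $t$ uses a gradient or subgradient $\g_t$ of $f_t$ at a noisy view $\tx_t$, so $\|\g_t\|\le L$. With learning rate $\eta_t=\sigma/\sqrt t$,
\begin{equation}\label{eq:model}
\uu_t=-\eta_t\g_t,\qquad
\x_{t+1}=\x_t+\uu_t,\qquad
\tx_t=\x_t-\sum_{i\in\A_t}\uu_i+\sum_{i\in\B_t}\uu_i .
\end{equation}
The set $\A_t\subseteq\{1,\dots,t-1\}$ lists the updates that the view lacks, and $\B_t\subseteq\{t,\dots,T\}$ lists those it has received early. We assume $D_t:=\frac12\|\x_t-\x^\star\|^2\le F^2$ for $t\le T$. The regret is
\[
R[X]=\sum_{t=1}^T\bigl(f_t(\tx_t)-f_t(\x^\star)\bigr).
\]

\subsection{Lags under PSP}

Each view has a random lag $\gamma_t\in\{0,\dots,T\}$. The word ``lag'' is used in two senses in~\cite{psp}, and we cover both.

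\paragraph{Lag as a norm.}
The equations of~\cite{psp} write $\tx_t-\x_t$ as a scalar $\bar u_t$ times a lag vector of length $\gamma_t$. We need only the consequence
\begin{equation}\tag{N}\label{eq:N}
\|\tx_t-\x_t\|\le\bar u_t\gamma_t,
\qquad\text{where}\quad
\bar u_t=\frac1{m_t}\sum_{i\in\A_t\cup\B_t}\|\uu_i\| .
\end{equation}
Here $m_t=\max\{|\A_t|,1\}\cdot\max\{|\B_t|,1\}$ is the normaliser $|\A_t||\B_t|$ of~\cite{psp}, extended to empty sets.

\paragraph{Lag as a window.}
The barrier itself measures lag in clock steps. In this sense, modelled on the SSP window of~\cite{ho,dai}, every misplaced update lies within $\gamma_t$ clock steps of update $t$:
\begin{equation}\tag{W}\label{eq:W}
\A_t\cup\B_t\subseteq[\,t-P\gamma_t,\ t+P\gamma_t).
\end{equation}

\paragraph{Lag distribution.}
Let $r<T$ be the staleness parameter and $\beta$ the sample size. Let $\pi$ be the underlying distribution of a worker's lag, and put $\Pi=\sum_{s=0}^r\pi(s)$; these are $f$ and $F(r)$ in~\cite{psp}. Treating the sampled workers as independent, a sample detects no straggler with probability $a=\Pi^\beta$. As in the original theorem, $0<a<1$. Each step of lag beyond $r$ requires one more such sample, and PSP is accordingly modelled by
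\begin{equation}\label{eq:law}
p(s)=\begin{cases}\alpha\,\pi(s),&0\le s\le r,\\ \alpha\,a^{s-r},&r<s\le T,\end{cases}
\qquad
\alpha=\frac1{\Pi+\sum_{k=1}^{T-r}a^k}=\frac{1-a}{\Pi(1-a)+a-a^{T-r+1}} .
\end{equation}
This distribution serves as the definition of PSP in the original theorem, and it does so here.

We assume that the lags are independent, as the original proof does, and that $\Prob(\gamma_t=s)\le p(s)$ for $1\le s\le T$. This includes lags with distribution exactly $p$. It also includes the variant, used in the moment sums of~\cite{psp}, in which the values $s>t$ are discarded.

\subsection{Problem Formulation}
\label{sec:problem}

As printed, Theorem~3 of~\cite{psp} takes $K=4P\sigma L$ and an upper bound $b\le KT$ on the variables $K\gamma_t$, and asserts
\begin{equation}\label{eq:printed}
\Prob\left(\frac{R[X]}T-\frac1{\sqrt T}\Bigl(\sigma L^2-\frac{2F^2}\sigma\Bigr)-q\ge\delta\right)
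\le\exp\left(-\frac{T\delta^2}{c+b\delta/3}\right).
\end{equation}
The quantities $q$ and $c$ satisfy
\[
q\le K\alpha\left(\frac{r(r+1)}2+\frac{a(r+2)}{(1-a)^2}\right),\qquad
c\le K^2\alpha\left(\frac{r(r+1)(2r+1)}6+\frac{a(r^2+4)}{(1-a)^3}\right).
\]
A final clause deduces convergence with an exponential tail when, with probability $\Phi$, the variables $K\gamma_t$ have a bound $b=o(T)$. There the offset $q$ is absorbed into $\delta$~\cite[Sections~7.1 and~7.2]{psp}.

Two corrections are required. The term $-2F^2/\sigma$ must be $+2F^2/\sigma$, and for general $L$ the scale must be $K=4P\sigma L^2$. Section~\ref{sec:corrections} justifies both. Our task is to prove the statement so corrected.

\section{Analysis of Convergence}

\subsection*{Theorem 1: SGD under PSP}

In the model of Section~\ref{sec:model}, assume either \eqref{eq:N} or \eqref{eq:W}. Put $K=4P\sigma L^2$ and $q=\frac KT\sum_{t=1}^T\E(\gamma_t)$. Let $b>0$ be such that the event $\Ev=\{K\gamma_t\le b\text{ for all }t\}$ has probability $\Phi>0$. Then for all $\delta>0$ and all $c\ge0$,
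\begin{equation}\label{eq:tail}
\Prob\left(\frac{R[X]}T-\frac1{\sqrt T}\Bigl(\sigma L^2+\frac{F^2}\sigma\Bigr)-q\ge\delta\ \middle|\ \Ev\right)
\le e^{-3T\delta/b}
\le\exp\left(-\frac{T\delta^2}{c+b\delta/3}\right).
\end{equation}
Moreover,
\begin{equation}\label{eq:Q}
q\le Q:=K\alpha\left(\frac{r(r+1)}2+\frac{a(r+1)}{(1-a)^2}\right).
\end{equation}
Under \eqref{eq:W}, inequality \eqref{eq:tail} also holds with $5Q/\sqrt T$ in place of $q$.

\medskip
If $b$ bounds the $K\gamma_t$ almost surely, as $b=KT$ always does, the conditioning disappears and we obtain the corrected form of \eqref{eq:printed}. If $b=o(T)$, then $e^{-3T\delta/b}\to0$, which gives the final clause. Since $\alpha\le1/\Pi$, the constant $Q$ stays bounded as $T$ grows.

\subsection*{Proof}

Write $\varepsilon_t=L\|\tx_t-\x_t\|$. We bound the regret in terms of $\sum_t\varepsilon_t$, compare $\varepsilon_t$ with the lag, and apply Markov's inequality. We then compute the mean lag and treat the last assertion.

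\paragraph{Splitting the regret.}
By convexity, the Cauchy--Schwarz inequality and the identity $D_{t+1}=D_t-\eta_t\langle\g_t,\x_t-\x^\star\rangle+\frac12\eta_t^2\|\g_t\|^2$,
\[
f_t(\tx_t)-f_t(\x^\star)\le\langle\g_t,\tx_t-\x^\star\rangle
\le\langle\g_t,\x_t-\x^\star\rangle+\varepsilon_t
\le\frac{D_t-D_{t+1}}{\eta_t}+\frac{\eta_tL^2}2+\varepsilon_t .
\]
Sum over $t$. The first terms on the right add up to at most $\sum_t D_t(\sqrt t-\sqrt{t-1})/\sigma\le F^2\sqrt T/\sigma$. As $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we obtain
\begin{equation}\label{eq:regret}
R[X]\le\Bigl(\sigma L^2+\frac{F^2}\sigma\Bigr)\sqrt T+\sum_{t=1}^T\varepsilon_t .
\end{equation}

\paragraph{Deterministic bound.}
The norms of two updates with distinct indices add up to at most $(1+1/\sqrt2)\sigma L\le\frac74\sigma L$. By pairing, the norms of at most $2m$ such updates add up to at most $\frac74m\sigma L$.

Under \eqref{eq:N}, we have $|\A_t\cup\B_t|\le2m_t$, so $\bar u_t\le\frac74\sigma L$. Under \eqref{eq:W}, we have $|\A_t\cup\B_t|\le2P\gamma_t$ and can apply the triangle inequality to \eqref{eq:model}. In both cases $\|\tx_t-\x_t\|\le\frac74P\sigma L\gamma_t$, that is,
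\begin{equation}\label{eq:margin}
\varepsilon_t\le\tfrac7{16}K\gamma_t .
\end{equation}

\paragraph{Probabilistic bound.}
In this paragraph, probabilities and expectations are conditional on $\Ev$. That event imposes a separate upper bound on each lag, so the lags remain independent and their means do not increase. Thus the variables $Y_t=K\gamma_t/b$ are independent, lie in $[0,1]$, and satisfy $\sum_t\E(Y_t)\le Tq/b$.

We have $\frac{21}{16}<\ln4$, and the convex function $4^y$ lies below its chord $1+3y$ on $[0,1]$. Hence \eqref{eq:margin} gives
\[
e^{3\varepsilon_t/b}\le4^{Y_t}\le1+3Y_t .
\]
Multiply over $t$, and use Markov's inequality, the independence of the $Y_t$, and $1+z\le e^z$:
\[
\Prob\Bigl(\sum_{t}\varepsilon_t\ge T(q+\delta)\Bigr)
\le e^{-3T(q+\delta)/b}\prod_{t}\bigl(1+3\,\E(Y_t)\bigr)
\le e^{-3T\delta/b}.
\]
With \eqref{eq:regret}, this is the first inequality of \eqref{eq:tail}. The second holds because $c\ge0$.

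\paragraph{Bounding the mean.}
Since $\pi(s)\le1$, and $r+k\le(r+1)k$ for $k\ge1$,
\[
\E(\gamma_t)\le\sum_{s=1}^Ts\,p(s)
\le\alpha\Bigl(\sum_{s=1}^rs+(r+1)\sum_{k\ge1}ka^k\Bigr)=\frac QK .
\]
This proves \eqref{eq:Q}, and with it the whole statement of Section~\ref{sec:problem}.

\paragraph{Shrinking the offset.}
Assume \eqref{eq:W}. If $\gamma_t=0$ then $\varepsilon_t=0$. Otherwise the positive integers in the window are $j+1,\dots,n$, with $j\ge0$, $n\ge t$ and $n-j\le2P\gamma_t$. Therefore
\[
\varepsilon_t\le\sigma L^2\sum_{i=j+1}^n\frac1{\sqrt i}
\le2\sigma L^2(\sqrt n-\sqrt j)
\le\frac{2\sigma L^2(n-j)}{\sqrt t}\le\frac{K\gamma_t}{\sqrt t}.
\]
So \eqref{eq:margin} improves to $\varepsilon_t\le\frac7{16}Kw_t\gamma_t$, where $w_t=\min\{1,5/(2\sqrt t)\}$. Repeat the probabilistic bound with $Y_t=Kw_t\gamma_t/b$. Now $\sum_t\E(Y_t)\le5Q\sqrt T/b$, so $5Q/\sqrt T$ takes the place of $q$.
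\hfill$\qedsymbol$

\section{Discussion}

Nothing in this section is needed for the proof. We look at the hypothesis on $\Phi$, at the two corrections, and at the difference between the two senses of lag.

\subsection{The Bound on the Lags}

The PSP distribution itself supplies a small $b$ with $\Phi$ close to $1$. For an integer $k\ge1$, equation \eqref{eq:law} gives
\[
\Prob(\gamma_t>r+k)\le a^k\,\alpha\sum_{j=1}^{T-r}a^j\le a^k ,
\]
so the choice $b=K(r+k)$ has $\Phi\ge1-Ta^k$. Under \eqref{eq:W}, taking $\delta=K/\sqrt T$ yields the unconditional bound
\[
\Prob\left(\frac{R[X]}T\ge\frac{\sigma L^2+F^2/\sigma+5Q+K}{\sqrt T}\right)
\le Ta^k+\exp\left(-\frac{3\sqrt T}{r+k}\right).
\]
With $k=\lceil T^{1/4}\rceil$ and the other parameters fixed, the right side tends to zero. The average regret is then at most $O(T^{-1/2})$ with probability tending to one.

\subsection{Corrected vs.\ Printed Statement}
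\label{sec:corrections}

\paragraph{The sign.}
The deterministic bound in~\cite{psp} has $+2F^2/\sigma$, and the sign changes when the terms are bracketed. The minus sign cannot be right. Increasing $F$ preserves every hypothesis and sends the left side of \eqref{eq:printed} to $1$, while the right side stays fixed below $1$.

\paragraph{The factor $L$.}
One factor $L$ is lost in the display that follows Lemma~3 of~\cite{psp}. Our proof works for any $K\ge4P\sigma L^2$, and under \eqref{eq:N} for any $K\ge4\sigma L^2$. It therefore gives the printed scale $K=4P\sigma L$ whenever $L\le1$, and under \eqref{eq:N} whenever $L\le P$. For unrestricted $L$ the printed scale fails in the model of Section~\ref{sec:model}, even with the sign corrected, as the following example shows.

Take $r=\beta=1$, $\pi(0)=0$ and $\pi(1)=\frac12$, with independent lags of distribution $p$. Then $\gamma_t\ge1$ always. Let $T\ge10^4$ be even, and set
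\[
d=1,\qquad\sigma=1/L,\qquad f_t(x)=(-1)^tLx,\qquad x_1=x^\star=0 .
\]
Then $u_t=(-1)^{t+1}/\sqrt t$ and $x_t\in[0,1]$. Let the first two views be exact. For $t\ge3$, let the view lack only $u_1$ if $t$ is odd, and only $u_2$ if $t$ is even. Condition \eqref{eq:N} holds, and so does \eqref{eq:W} if $P\ge T$. The updates and views are deterministic, hence independent of the lags. All states lie in $[-1,2]$, so we may take $F=3$.

We have $\sum_tf_t(x_t)=L\sum_{t\text{ odd}}u_t\ge0$, and each view with $t\ge3$ adds at least $L/\sqrt2$ to the regret. Hence
\[
\frac{R[X]}T\ge0.7L,
\qquad\text{whereas}\qquad
\frac1{\sqrt T}\Bigl(\sigma L^2+\frac{2F^2}\sigma\Bigr)=\frac{19L}{\sqrt T}\le0.19L .
\]
The printed $q$, $b$ and $c$ do not depend on $L$, because $\sigma L=1$. For fixed $T$ and $P$, $\delta=1$ and large $L$, the deviation is therefore certain, although its claimed probability is below $1$.

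\subsection{Norm vs.\ Window}

Fix $L$ and $P$ in the same example and let $T$ grow. Condition \eqref{eq:N} continues to hold, yet $R[X]/T\ge0.7L$. Under \eqref{eq:N} alone, then, some constant offset is unavoidable, because a large early update may remain missing at arbitrarily late times. Condition \eqref{eq:W} charges such an update for its age, and this is why the offset decays.

\section{Conclusion}

The tail bound for SGD under PSP follows from a telescoping sum, a bound on pairs of updates and the chord of one exponential. The second moment of the lag plays no part, and the sampling primitive enters Theorem~1 only through a one-line bound on the mean. When lag is measured in clock steps, the same proof gives average regret $O(T^{-1/2})$ with no constant offset.

\end{document}
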